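\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\I}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}

\title{Phase Locking in Weakly Coupled Networks\\ with Arbitrarily Large Time Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
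We consider a finite, strongly connected network of limit cycle oscillators with a common natural frequency and weak, time delayed coupling. Each connection has its own delay, and no bound is placed on the delays. We compare the full system with its explicitly delayed phase model. We prove that, at any fixed distance from the parameters where the phase model is marginally stable, it gives the correct stability of every phase-locked periodic orbit near the uncoupled cycles, and that its stable phase-locked solutions are realized by the full system. The bound needed on the coupling strength is independent of the delays. The proportion of parameters left undecided tends to zero with the chosen distance, again uniformly in the delays. The results extend the two oscillator classification of Al-Darabsah and Campbell to rings of any length and to the full system. For circulant networks with a common delay and generic slopes of the interaction function, we determine the stability of symmetric cluster solutions and give the critical delay explicitly.
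\end{abstract}

\section{Introduction}

Networks of oscillators are used to model chemical reactions, populations of neurons and arrays of lasers \cite{Kuramoto,HI,BMM}. Signals in such networks travel at finite speed, and the resulting delays may be much longer than one period. A basic problem is to decide which phase-locked rhythms are stable. Two kinds of models are used for this.

In a phase model each oscillator is described by a single angle. Schuster and Wagner \cite{SW} found that two delay coupled phase oscillators can lock at several frequencies. Earl and Strogatz \cite{ES} showed that, when all nodes have the same number of inputs and the same delay, the stability of synchrony is decided by one slope of the interaction function. Twisted states with several delays are studied in \cite{Jolly}.

A physical model keeps the whole state of each oscillator. We consider
\begin{equation}\label{full}
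\frac{dX_i}{d\rho}=F_i(X_i(\rho))+\epsilon\sum_{e\in E_i}G_e\big(X_i(\rho),X_{j_e}(\rho-\tau_e)\big),\qquad i=1,\dots,n,
\end{equation}
where $E_i$ is the set of connections into node $i$ and $j_e$ is the source of the connection $e$. When the delays are fixed and $\epsilon\to0$, system \eqref{full} reduces to ordinary differential equations for the phases. The delays then act as phase shifts at first order \cite{HI,CK,CW}, and Bick, Rink and de Wolff \cite{BRW} have carried this reduction to arbitrary order. When $\epsilon\tau_e$ is of order one, Izhikevich \cite{Izh} showed that explicit delays remain in the phase model.

Al-Darabsah and Campbell \cite{AC} classified the phase-locked solutions of this delayed phase model for two identical oscillators. Let $a_1,a_2\ne0$ be the slopes of the interaction function at the solution and let $\eta=\epsilon\tau$. They proved that the solution is linearly stable exactly when
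\begin{equation}\label{ACcrit}
a_1,a_2>0,\qquad\text{or}\qquad a_1a_2<0\ \text{ and }\ a_1+a_2+2\eta a_1a_2>0 .
\end{equation}
They compared this with the full system numerically, and proposed the study of symmetric cluster solutions with large delay as an open problem.

It is not evident that such criteria hold for \eqref{full} at all delays. A stable solution may have characteristic roots within $O(\eta^{-3})$ of the imaginary axis, while the terms dropped in the reduction are of order $\epsilon$. For a fixed periodic orbit and a single delay tending to infinity, Sieber, Wolfrum, Lichtner and Yanchuk \cite{SWLY} gave a stability criterion in terms of limiting spectral curves, which must usually be computed numerically. Master stability functions for networks with a common delay appear in \cite{Flunkert,Choe,BMM}. Equilibria of systems with hierarchically large delays are treated in \cite{RY,YWPT}. We know of no earlier result which links the stability of \eqref{full} to that of its phase model uniformly in the delays on a general network.

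This paper has two goals. The first is to establish that link, for any strongly connected network of oscillators with a common frequency. The linearized phase model depends on a vector $a$ of slopes and on the scaled delays $\eta=\epsilon\tau$. Let $\cC$ be the set of $(a,\eta)$ at which it is marginally stable. Theorem \ref{main} says that at distance at least $\delta$ from $\cC$ the phase model gives the right answer for $\epsilon<\epsilon_0(\delta)$, where $\epsilon_0$ does not depend on the delays. The slopes may have either sign, and the delays may have unrelated orders of magnitude. Theorem \ref{thin} shows that the excluded set is uniformly small. The second goal is to derive explicit criteria for the full system, including one for the cluster solutions asked about in \cite{AC}.

In Section \ref{sec:model} we introduce the phase model and study existence of phase-locked orbits. Section \ref{sec:stab} contains the stability analysis. In Section \ref{sec:app} we apply it to three classes of networks, and in Section \ref{sec:conc} we discuss the results. The reduction of the full system is carried out in the Appendix.

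\section{Phase Model}\label{sec:model}

The following assumptions hold throughout.
\begin{itemize}
\item[(A1)] The network is a finite, strongly connected directed graph with edge set $E\neq\emptyset$. The edge $e$ runs from $j_e$ to $i_e$. Loops and parallel edges are allowed.
\item[(A2)] The functions $F_i$ and $G_e$ are $C^\infty$. Each equation $X'=F_i(X)$ has a limit cycle $\gamma_i$ of period $2\pi$, with a simple Floquet multiplier $1$ and all other multipliers inside the unit circle.
\end{itemize}
Products, exponentials and inequalities of vectors are taken entrywise, $|\cdot|$ is the maximum norm, and $\one=(1,\dots,1)$. For a vector $u$ indexed by the nodes put $(\nabla u)_e=u_{j_e}-u_{i_e}$, and let $\cG=\nabla\R^n$. \emph{Constants never depend on the delays} $\tau\in[0,\infty)^E$.

Write $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}f^Tg$. Let $Z_i$ be the periodic solution of $Z'=-DF_i(\gamma_i)^TZ$ with $\langle Z_i,\gamma_i'\rangle=1$, and define
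\[
H_e(\phi)=\big\langle Z_{i_e},G_e\big(\gamma_{i_e},\gamma_{j_e}(\cdot+\phi)\big)\big\rangle .
\]
With $t=\epsilon\rho$ and $\eta=\epsilon\tau$, the phase model of \cite{Izh,AC} is
\begin{equation}\label{phase}
\frac{d\varphi_i}{dt}=\sum_{e\in E_i}H_e\big(\varphi_{j_e}(t-\eta_e)-\varphi_i(t)-\tau_e\big).
\end{equation}
To a frequency deviation $\omega\in\R$ and phases $\psi\in\R^n$ with $\psi_1=0$ we attach the \emph{lags} and \emph{slopes}
\[
\alpha=\nabla\psi-\omega\eta-\tau,\qquad a_e=H_e'(\alpha_e).
\]
Then $\varphi_i=\omega t+\psi_i$ is a \emph{phase-locked solution} of \eqref{phase} if and only if
\begin{equation}\label{lock0}
\omega\one=h^0(\alpha),\qquad\text{where } h_i^0(\alpha)=\sum_{e\in E_i}H_e(\alpha_e).
\end{equation}
A \emph{phase-locked orbit} of the full model \eqref{full}, with data $(\omega,\psi)$, is a solution
\[
X_i(\rho)=U_i(\kappa\rho+\psi_i),\qquad \kappa=1+\epsilon\omega,
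\]
where $U_i$ is $2\pi$-periodic, $\|U_i-\gamma_i\|_\infty+|\kappa-1|\le r_0$ and $\langle Z_i,U_i-\gamma_i\rangle=0$. Here $r_0$ is a small fixed constant, and the last condition fixes the origin of each phase.

\begin{proposition}\label{reduce}
For small $\epsilon>0$ there is a map $h^\epsilon:(\R/2\pi\Z)^E\to\R^n$ such that the supremum and the Lipschitz constant of $h^\epsilon-h^0$ are $O(\epsilon)$, and a phase-locked orbit with data $(\omega,\psi)$ exists if and only if
\begin{equation}\label{lock}
\omega\one=h^\epsilon(\alpha).
\end{equation}
The orbit is determined by its data, and $\|U-\gamma\|_{C^1}=O(\epsilon)$.
\end{proposition}

The proof is in the Appendix. For $\lambda\in\mathbb C$ and $z\in\mathbb C^E$, define a matrix and its determinant by
\[
\big(M_a(\lambda,z)x\big)_i=\lambda x_i+\sum_{e\in E_i}a_e(x_i-z_ex_{j_e}),\qquad \chi_a=\det M_a .
\]
The characteristic function of \eqref{phase} at a phase-locked solution is $\Delta(\lambda)=\chi_a(\lambda,e^{-\lambda\eta})$. It vanishes at $\lambda=0$, since $M_a(0,\one)\one=0$.

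\begin{proposition}[Existence of phase-locked orbits]\label{exist}
There are $c,C>0$ with the following property. Let $0<\beta\le1$ and $\epsilon<c\beta^2$. If $(\omega,\psi)$ solves one of \eqref{lock0}, \eqref{lock} and $|\Delta'(0)|\ge\beta(1+|\eta|)$, then the other equation has a solution $(\tilde\omega,\tilde\psi)$ with
\[
(1+|\eta|)\,|\tilde\omega-\omega|+|\tilde\psi-\psi|\le C\epsilon/\beta .
\]
\end{proposition}

\begin{proof}
Use the unknown $x=((1+|\eta|)\omega,\psi_2,\dots,\psi_n)$, so that $\omega$ and $\alpha$ are affine in $x$ with bounded linear parts. Put $M(\lambda)=M_a(\lambda,e^{-\lambda\eta})$. The Jacobian $J$ of $\omega\one-h^0(\alpha)$ at the given point is $M(0)$ with its first column replaced by $M'(0)\one/(1+|\eta|)$. Adding all other columns of $M(\lambda)$ to the first shows that $\det J=\Delta'(0)/(1+|\eta|)$. Hence $\|J^{-1}\|=O(1/\beta)$.

Let $\Phi(x)$ be the left side minus the right side of the equation to be solved. On a ball of radius $c_1\beta$ about the given point, the map $x\mapsto x-J^{-1}\Phi(x)$ has Lipschitz constant $O(c_1+\epsilon/\beta)$ and moves the centre by $O(\epsilon/\beta)$. For small $c_1$ and $c$ it is a contraction of this ball.
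\end{proof}

\section{Stability}\label{sec:stab}

We divide the parameter space $\R^E\times[0,\infty)^E$ of pairs $(a,\eta)$ into three parts. In the \emph{stable set} $\cS$, the root $0$ of $\Delta$ is simple and all other roots have negative real part. In the \emph{unstable set} $\cU$, some root has positive real part. Both sets are relatively open. The remainder is the \emph{critical set} $\cC$.

A phase-locked orbit is called \emph{stable} if its Floquet multiplier $1$ is algebraically simple and all others lie inside the unit circle. It is called \emph{unstable} if some multiplier lies outside the unit circle. These conditions imply exponential orbital stability and instability, respectively, for the nonlinear system \eqref{full}; see \cite{HVL} and \cite[Section 2.1]{SWLY}.

\subsection{The characteristic equation of the full model}

Fix any $A\ge1+\max_e\|H_e'\|_\infty$ and put $R=2A\,\#E+1$. For $|a|\le A$, $|z|\le1$ and $|\lambda|\ge R$ we have $\|M_a(\lambda,z)^{-1}\|\le1$. Thus only roots in the half disc
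\[
\cD=\{\lambda:\re\lambda\ge0,\ |\lambda|\le R\}
\]
matter. Call $z$ \emph{trivial} if $z\in e^{\I\cG}$. A holomorphic function $\chi$ on $\mathcal O=\{|\lambda|<R+1,\ |z|<2\}$ is \emph{admissible} if it is real at real points, $\chi(0,\one)=0$, and $\chi$ is unchanged when $z$ is multiplied by a trivial vector. The last property reflects the freedom to shift time separately at each node \cite{LPKY}. The function $\chi_a$ is admissible, because multiplying $z$ by $e^{\nabla u}$ conjugates $M_a$ by a diagonal matrix.

We call a pair $(\chi,\eta)$ \emph{stable} if the only zero of $\chi(\lambda,e^{-\lambda\eta})$ in $\cD$ is a simple zero at $0$, and \emph{unstable} if some zero in $\cD$ has positive real part.

\begin{proposition}\label{floquet}
For small $\epsilon>0$, each phase-locked orbit with slopes $a$ has an admissible function $\chi^\epsilon$ such that $\sup_{\mathcal O}|\chi^\epsilon-\chi_a|=O(\epsilon)$, and the orbit is stable (unstable) if and only if $(\chi^\epsilon,\eta)$ is stable (unstable).
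\end{proposition}

This is also proved in the Appendix. Since $M_a(0,\one)\one=0$, we have $\adj M_a(0,\one)=\one W^T$, where $W_i=W_i(a)$ is the principal minor with node $i$ deleted. We write
\[
\chi_a(\lambda,e^{-\theta})=L_a(\lambda,\theta)+Q_a(\lambda,\theta)+O(|(\lambda,\theta)|^3),
\]
where $Q_a$ is a real quadratic form and, by Jacobi's formula,
\begin{equation}\label{L}
L_a(\lambda,\theta)=\sum_iW_i\Big(\lambda+\sum_{e\in E_i}a_e\theta_e\Big).
\end{equation}
In particular $\Delta'(0)=L_a(1,\eta)$. Each slope occurs in only one row of $M_a$. Hence $\chi_a$ and $L_a$ are \emph{multi-affine} in $a$, that is, affine in each $a_e$ separately. The next two lemmas let us pass information from positive slopes to arbitrary ones.

\begin{lemma}\label{affine}
Let $f\not\equiv0$ be a multi-affine polynomial in real variables, and let $B$ be an open cube.
\begin{enumerate}
\item[i.] If $f$ is real and $f\ge0$ on $B$, then $f>0$ on $B$.
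\item[ii.] If $f$ vanishes somewhere in $B$, then it has a zero in $B$ at which its gradient is nonzero.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i is the minimum principle, since $f$ is harmonic. For part ii, move from a zero to a point of $B$ where $f\ne0$, changing one coordinate at a time. At the last zero on this path, the derivative in the next coordinate is nonzero.
\end{proof}

\begin{lemma}\label{positive}
Let $a>0$.
\begin{enumerate}
\item[i.] If $\re\lambda\ge0$, $|z|\le1$ and $\chi_a(\lambda,z)=0$, then $\lambda=0$ and $z$ is trivial.
\item[ii.] We have $W>0$, and each proper principal submatrix of $M_a(0,\one)$ has a nonnegative inverse.
\end{enumerate}
\end{lemma}

\begin{proof}
Part i is the Gershgorin argument used in \cite{Erm,ES}. Let $x$ be a null vector and let $|x_i|$ be maximal. In $\lambda+\sum_{e\in E_i}a_e(1-z_ex_{j_e}/x_i)=0$ every term has nonnegative real part. Thus $z_ex_{j_e}=x_i$ for all $e\in E_i$, and $\lambda=0$. Each $|x_{j_e}|$ is then maximal as well, so strong connectivity extends this to all edges and $z$ is trivial. Part ii holds because proper principal submatrices of an irreducible singular M-matrix are nonsingular M-matrices \cite[Chapter 6]{BP}.
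\end{proof}

\subsection{Limits of large delays}

We will argue by compactness, so we need to describe an arbitrary sequence of delay vectors. For a subspace $V\subset\R^E$ spanned by integer vectors, let $V_+=V\cap[0,\infty)^E$ and let $\T_V=e^{\I V}$, which is a compact torus.

\begin{lemma}\label{split}
Every sequence in $[0,\infty)^E$ has a subsequence of the form $\eta^k=\xi+v^k+o(1)$, where $\xi\ge0$, $v^k\in V_+$, the subspace $V$ is spanned by integer vectors, and the following hold.
\begin{enumerate}
\item[i.] There is $I\subset E$ such that all vectors of $V$ vanish off $I$, and $v^k_e\to\infty$ for $e\in I$.
\item[ii.] For all $\nu\in\R$ and $\zeta\in\T_V$ there are $\nu_k\to\nu$ with $e^{-\I\nu_kv^k}\to\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which $m\cdot\eta^k$ converges in $[-\infty,\infty]$ for every $m\in\Z^E$. Let $\Lambda$ be the group of $m$ with a finite limit, let $V=\Lambda^\perp$, and let $v^k$ be the orthogonal projection of $\eta^k$ on $V$. Then $\eta^k-v^k$ converges to some $\xi$, and i holds with $I=\{e:\eta_e^k\to\infty\}$. By moving a fixed large vector of $V_+$ from $v^k$ to $\xi$ and dropping finitely many terms, we make both nonnegative.

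If the character $\zeta^m$ is nontrivial on $\T_V$, then $m\notin\Lambda$ and $|m\cdot v^k|\to\infty$. By Weyl's criterion, the image of any fixed interval under $\nu\mapsto e^{-\I\nu v^k}$ becomes equidistributed in $\T_V$. This gives ii.
\end{proof}

Fix $V$, $I$ and $v^k\in V_+$ with properties i and ii. For $|a|\le A$ and $\xi\ge0$, we say that $(\chi^k,\eta^k)$ \emph{tends to} $(a,\xi)$ if the $\chi^k$ are admissible, $\chi^k\to\chi_a$ uniformly on $\mathcal O$, $\eta^k\ge0$ and $\eta^k-v^k\to\xi$. Consider four conditions on $(a,\xi)$.
\begin{itemize}
\item[(N0)] $\chi_a(\lambda,e^{-\lambda\xi-v})\ne0$ whenever $\re\lambda>0$ and $v\in V_++\I V$.
\item[(N1)] If $\nu\in\R$, $\zeta\in\T_V$ and $\chi_a(\I\nu,\zeta e^{-\I\nu\xi})=0$, then $\nu=0$ and $\zeta$ is trivial.
\item[(N2)] $L_a(\lambda,\lambda\xi+v)>0$ whenever $\lambda\ge0$, $v\in V_+$ and $(\lambda,v)\ne0$.
\item[(N3)] If $\lambda\in\R$, $\theta\in\lambda\xi+V+\cG$ and $L_a(\lambda,\theta)=Q_a(\lambda,\theta)=0$, then $\lambda=0$ and $\theta\in\cG$.
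\end{itemize}

\begin{proposition}\label{necessary}
If $(\chi^k,\eta^k)$ tends to $(a,\xi)$ and none of these pairs is unstable, then (N0) holds.
\end{proposition}

\begin{proof}
Put $P(\lambda,y)=\chi_a(\lambda,ye^{-\lambda\xi})$, where $y\in\mathbb C^I$ is extended by $1$ off $I$. In the interior of $\cD$ we have $\chi^k(\lambda,e^{-\lambda\eta^k})\to P(\lambda,0)$ locally uniformly. By Hurwitz's theorem, $P(\lambda,0)\ne0$ for $\re\lambda>0$. If $I=\emptyset$ this is (N0), so assume $I\ne\emptyset$.

\emph{Step 1.} Fix $\nu\in(-R,R)$ with $P(\I\nu,0)\neq0$, and set
\[
p(y)=P(\I\nu,y),\qquad J(y)=\int_{\T_V}\log|p(y\zeta)|\,d\zeta,
\]
with normalized Haar measure. (This is a version of the Ronkin function \cite{PR}.) Since $V$ contains a vector which is positive on $I$, no monomial of positive degree is constant on $\T_V$. So $\zeta\mapsto p(y\zeta)$ is a trigonometric polynomial with mean $p(0)\ne0$. The geometric mean of the modulus of a nonzero polynomial over a torus is positive, and for bounded degree it is continuous in the coefficients \cite{Boyd}. Hence $J$ is finite and continuous. We claim that
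\begin{equation}\label{jensen}
J(\one)=\log|p(0)| .
\end{equation}

We treat the time scales one at a time, as in \cite{RY}. After passing to a subsequence, there are a partition $I=I_1\cup\dots\cup I_q$ and numbers $T_r^k\to\infty$ such that, for $e\in I_{r'}$, the ratio $\eta_e^k/T_r^k$ tends to $\infty$, to some $c_e\in(0,\infty)$, or to $0$, according as $r'<r$, $r'=r$ or $r'>r$. Let $y_r(s)$ have the entries $0$, $e^{-sc_e}$ and $1$ in these three cases. Given $\zeta\in\T_V$, take $\nu_k$ from Lemma \ref{split} and put $\lambda_k=\I\nu_k+s/T^k_r$. Then
\[
\chi^k(\lambda_k,e^{-\lambda_k\eta^k})\to p(y_r(s)\zeta)\qquad\text{locally uniformly in }\re s>0 .
\]
For almost every $\zeta$ the limit is nonzero at $s=1$, and so it has no zeros in $\re s>0$, by Hurwitz's theorem. By the mean value property and Fubini's theorem, the bounded function $J(y_r(s))$ is harmonic in $\re s>0$.

For real $b$, any limit point $\zeta_b\in\T_V$ of $e^{-\I bv^k/T_r^k}$ satisfies $y_r(s+\I b)=y_r(s)\zeta_b$. Thus $J(y_r(s))$ depends only on $\re s$, and is therefore constant. Since $y_1(0)=\one$, $y_r(\infty)=y_{r+1}(0)$ and $y_q(\infty)=0$, continuity gives \eqref{jensen}.

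\emph{Step 2.} Let $\ell\in V$ be an integer vector which is positive on $I$, and for $x\in\mathbb C$ write $x^\ell=(x^{\ell_e})_{e\in I}$. By Jensen's formula, the mean of $\log|p(\zeta x^\ell)|$ over $|x|=1$ is at least $\log|p(0)|$, with equality only if there is no zero in $|x|<1$. The average of these means over $\zeta$ is $J(\one)$. By \eqref{jensen}, $p(\zeta x^\ell)\ne0$ in $|x|<1$ for almost every $\zeta$. By Hurwitz's theorem this holds for every $\zeta$.

\emph{Step 3.} Fix $\zeta$ and $\ell$, and factor
\[
P(\lambda,\zeta x^\ell)=P(\lambda,0)\prod_{l=1}^N\big(1-\mu_l(\lambda)x\big),
\]
where $N$ is a fixed bound for the degree. Each power sum $\sum_l\mu_l(\lambda)^m$ is meromorphic, with poles only at zeros of $P(\cdot,0)$. By Step 2 and the choice of $R$, it is bounded by $N$ on $\partial\cD$, apart from finitely many points. Hence it has no poles in $\cD$ and is bounded by $N$ there. As this holds for all $m\ge1$, we get $|\mu_l(\lambda)|\le1$ in the interior of $\cD$.

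This proves (N0) when $\re v$ is a positive multiple of some $\ell$. Such $v$ are dense in $V_++\I V$, and Hurwitz's theorem in the variable $\lambda$ gives the general case.
\end{proof}

\begin{proposition}\label{sufficient}
If (N0)--(N3) hold and $(\chi^k,\eta^k)$ tends to $(a,\xi)$, then $(\chi^k,\eta^k)$ is stable for all large $k$.
\end{proposition}

\begin{proof}
We first show that, for large $k$, the only zero of $\chi^k(\lambda,e^{-\lambda\eta^k})$ on $\partial\cD$ is a simple zero at $0$. There are no zeros on the arc $|\lambda|=R$, by uniform convergence. Let $L^k$ and $Q^k$ be the linear and quadratic parts of $\chi^k(\lambda,e^{-\theta})$ at the origin. They are real and converge to $L_a$ and $Q_a$. By (N2) and homogeneity, there is $c>0$ such that for large $k$
\begin{equation}\label{simple}
L^k(1,\eta^k)=L_a(1,\xi+v^k)+o(1+|\eta^k|)\ge c\,(1+|\eta^k|).
\end{equation}
Hence the zero at $0$ is simple.

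Suppose that $\I\nu_k\ne0$ is a zero along a subsequence. We may assume that $\nu_k$ converges and that $e^{-\I\nu_kv^k}\to\zeta\in\T_V$. By (N1), $\nu_k\to0$ and $\zeta$ is trivial. Write $e^{-\I\nu_kv^k}=\zeta e^{-\I\vartheta^k}$ with $\vartheta^k\in V$ and $\vartheta^k\to0$. Let $\theta^k$ be the component of $\nu_k(\eta^k-v^k)+\vartheta^k$ orthogonal to $\cG$. Then $x^k=(\nu_k,\theta^k)$ is nonzero and tends to zero, and admissibility gives
\[
0=\chi^k(\I\nu_k,e^{-\I\theta^k})=\I L^k(x^k)-Q^k(x^k)+O(|x^k|^3).
\]
Divide the imaginary part by $|x^k|$ and the real part by $|x^k|^2$. Any limit point $(\lambda,\theta)$ of $x^k/|x^k|$ then satisfies $L_a=Q_a=0$, $\theta\in\lambda\xi+V+\cG$ and $\theta\perp\cG$. By (N3) it is zero, which is impossible.

Now join $(\chi^k,\eta^k)$ to $(\chi_a,\xi+v^k)$ by a line segment. Any choice of one point on each segment tends to $(a,\xi)$. So for large $k$ the statement just proved holds on the whole segment. After division by $\lambda$, the argument principle shows that the number of zeros inside $\cD$ is constant on the segment. At $(\chi_a,\xi+v^k)$ this number is zero, by (N0) with $v=\lambda v^k$.
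\end{proof}

\subsection{Roots on the imaginary axis}

There is a gap between the last two propositions, since (N1)--(N3) may fail when (N0) holds. We now show that they cannot fail if (N0) survives small changes of the parameters. Assume:
\begin{itemize}
\item[(H)] Condition (N0) holds at every point of $B\times\Xi$, where $B\subset[-A,A]^E$ is an open cube and $\Xi=\xi+[0,r]^E$ with $r>0$.
\end{itemize}
By \emph{scaling row $i$} we mean multiplying all $a_e$, $e\in E_i$, by one number close to $1$.

\begin{proposition}\label{boundary}
Under (H), condition (N1) holds at $(a,\xi)$ for every $a\in B$.
\end{proposition}

\begin{proof}
Suppose that $\nu$ and $\zeta$ violate (N1) at some point of $B$, and put $z=\zeta e^{-\I\nu\xi}$. By Lemma \ref{positive}, the polynomial $f(a)=\chi_a(\I\nu,z)$ is not identically zero. By Lemma \ref{affine} it has a zero in $B$ with nonzero gradient. Let $a$ be any such zero, and put $p_a(\lambda)=\chi_a(\lambda,\zeta e^{-\lambda\xi})$.

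The root $\I\nu$ of $p_a$ is simple. Indeed, suppose that it has multiplicity $m\ge2$, and change a slope $a_e$ with $\partial f/\partial a_e\ne0$ by a small amount $s$. This gives roots $\I\nu+(cs)^{1/m}(1+o(1))$ with $c\ne0$, one for each $m$th root. For a suitable sign of $s$ one of them has positive real part, contrary to (H).

Hence $\adj M_a(\I\nu,z)=p_a'(\I\nu)\,xw^T$, where $x$ and $w$ are nonzero right and left null vectors. We claim that
\begin{equation}\label{stationary}
\re\big[w_i(x_i-z_ex_{j_e})\big]=0\quad\text{and}\quad \im(w_ix_i)=0\qquad\text{for all $i$ and }e\in E_i .
\end{equation}
The derivative of the simple root with respect to $a_e$ is $-w_i(x_i-z_ex_{j_e})$. The root cannot enter the right half plane, so the first relation holds. If $\nu\ne0$, the second follows from
\[
\sum_{e\in E_i}a_ew_i(x_i-z_ex_{j_e})=-\I\nu\,w_ix_i .
\]
If $\nu=0$, scale row $i$ by $s$. The new point is again a zero of $f$ with nonzero gradient, and $p'_a(0)$ is multiplied by $sg$, where $g=1+(s^{-1}-1)w_ix_i$. Each bracket in \eqref{stationary} is therefore multiplied by $1/g$ or by $1/(sg)$. The brackets are imaginary before and after the scaling, and they are not all zero. So $g$ is real, and the claim follows.

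Let $T=\{i:w_i\ne0\}$, and let the slopes in the rows outside $T$ vary freely. Then $w$ remains a left null vector, so $f$ remains zero. Wherever $p'_a(\I\nu)\ne0$ the adjugate has the above form, with the same $w$ and with $x$ a rational function of the free slopes. The relations \eqref{stationary} hold near the starting point, and hence identically. We may therefore take all the free slopes positive, keeping \eqref{stationary} and $p_a'(\I\nu)\ne0$.

Now let $|x_i|$ be maximal. If $i\in T$, dividing by the nonzero real number $w_ix_i$ gives $\re(z_ex_{j_e}/x_i)=1$, and so $z_ex_{j_e}=x_i$ for all $e\in E_i$. If $i\notin T$, row $i$ is positive and the same conclusion follows as in Lemma \ref{positive}. By strong connectivity it holds on every edge. Thus $z$ is trivial, and $M_a(\I\nu,z)x=0$ gives $\nu=0$. This contradicts the choice of $\nu$ and $\zeta$.
\end{proof}

\begin{proposition}\label{curvature}
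Under (H), conditions (N2) and (N3) hold at $(a,\xi)$ for every $a\in B$.
\end{proposition}

\begin{proof}
Let $a\in B$ and $\xi'\in\Xi$. For $\lambda>0$ and $v\in V_+$, the number $\chi_a(\lambda,e^{-\lambda\xi'-v})$ is real and nonzero. It is positive for large $\lambda$, and hence always. Differentiating at the origin gives $L_a(\lambda,\lambda\xi'+v)\ge0$ for $\lambda\ge0$ and $v\in V_+$. If $(\lambda,v)\ne0$, this expression is positive for $a>0$, by \eqref{L} and Lemma \ref{positive}. Lemma \ref{affine} now gives (N2) on all of $B\times\Xi$. In particular $W\ne0$ on $B$, so $M_0=M_a(0,\one)$ has kernel $\R\one$ and range $W^\perp$.

We turn to (N3). Call a real pair $(\lambda,\theta)$ \emph{balanced} if $\lambda+\sum_{e\in E_i}a_e\theta_e=0$ for every $i$. Adding $\nabla u$ to $\theta$ subtracts $M_0u$ from these sums and changes neither $L_a$ nor $Q_a$. So every zero of $L_a$ can be balanced by adding a unique element of $\cG$. For a balanced pair,
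\[
\big(M_a(s\lambda,e^{-s\theta})\one\big)_i=-\frac{s^2}2\sum_{e\in E_i}a_e\theta_e^2+O(s^3).
\]
Multiplying by the adjugate gives $Q_a(\lambda,\theta)=-\frac12K_a(\theta)$, where
\[
K_a(\theta)=\sum_eW_{i_e}a_e\theta_e^2=L_a(0,\theta^2).
\]
The function $K_a(\theta)$ is multi-affine in $a$. Scaling a row by $s$ multiplies every product $W_{i_e}a_e$ by $s$. Moreover,
\begin{equation}\label{Kpos}
K_a(\theta)\ge0\quad\text{if $a\in B$, $\xi'\in\Xi$, $\theta\in\lambda\xi'+V+\cG$ and $(\lambda,\theta)$ is balanced.}
\end{equation}
To see this, solve $\chi_a(\I s\lambda+\sigma,e^{-\I s\theta-\sigma\xi'})=0$ for $\sigma$, with $s$ real and small. The implicit function theorem gives $\sigma=-s^2K_a(\theta)/(2L_a(1,\xi'))+O(s^3)$, and (H) requires $\re\sigma\le0$.

It remains to show that a balanced pair with $\theta\in\lambda\xi+V+\cG$ and $K_a(\theta)=0$ is zero.

\emph{Case 1: $\lambda\ne0$.} For any $a'$ near $a$ we can scale the rows of $a'$ so that $(\lambda,\theta)$ is balanced. By \eqref{Kpos}, $K_{a'}(\theta)\ge0$ for all $a'$ near $a$. By Lemma \ref{affine}, $K_{a'}(\theta)$ vanishes for all $a'$. Taking $a'>0$ gives $\theta=0$ and hence $\lambda=0$, a contradiction.

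\emph{Case 2: $\lambda=0$ and $\theta\ne0$.} Here $V\ne0$, since the only balanced element of $\cG$ is zero. Fix $\ell\in V_+\setminus\{0\}$, so that $L_a(0,\ell)>0$ on $B$. Call $(a,\theta)$ \emph{degenerate} if $a\in B$, $\theta\in V+\cG$, $(0,\theta)$ is balanced and $K_a(\theta)=0$. We reach a contradiction in three steps.

\emph{Step 1. Every degenerate pair satisfies}
\begin{equation}\label{deg}
W_{i_e}a_e\theta_e=0\quad\text{and}\quad\frac{\partial K_a(\theta)}{\partial a_e}=0\qquad\text{for all }e .
\end{equation}
Take $\xi'$ in the interior of $\Xi$, and choose $y^0\in\xi'+\R\ell+\cG$ so that $(1,y^0)$ is balanced. Every $y\in\R^E$ near $y^0$ lies in $\Xi+V+\cG$, and $(1,y)$ becomes balanced after the rows are scaled. The scaling keeps $(0,\theta)$ balanced. Applying \eqref{Kpos} to $(s,\theta+sy)$ gives $K_a(\theta+sy)\ge0$ for all real $s$. Thus $\sum_eW_{i_e}a_e\theta_ey_e=0$ for an open set of $y$, which is the first relation.

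For $a'$ near $a$ there is $\theta'\in\theta+\R\ell+\cG$ such that $(0,\theta')$ is balanced for $a'$ and $\theta'-\theta=O(|a'-a|)$. By \eqref{Kpos} and the first relation, $0\le K_{a'}(\theta')=K_{a'}(\theta)+O(|a'-a|^2)$. This gives the second relation.

\emph{Step 2. A triangular structure.} Let $E^0=\{e:\theta_e=0\}$. Changing the slopes on $E^0$ keeps $(0,\theta)$ balanced. By \eqref{Kpos} and Lemma \ref{affine}, the pair stays degenerate as long as $a$ stays in $B$. Choose these slopes so that $T=\{i:W_i\ne0\}$ is as large as possible. Then $T$ is the same for all nearby choices. By \eqref{deg}, the edges which end in $T$ and are not in $E^0$ have slope zero.

The $T\times T$ block of $M_0$ has the left null vector $W|_T$. It is thus singular for an open set of slopes on $E^0$, and hence also when these slopes all equal $1$. In that case take a right null vector of the block, extend it by zero, and let $T_0\subset T$ be the set where its modulus is maximal. As in Lemma \ref{positive}, every edge of $E^0$ which ends in $T_0$ starts in $T_0$.

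Return to the chosen $a$. All edges entering $T_0$ from outside have slope zero, so $M_0$ is block triangular and its $T_0\times T_0$ block has zero row sums. A left null vector of that block, extended by zero, is a multiple of $W$. Hence $T_0=T$. The complementary diagonal block $N$ is invertible, because $\det N$ is a factor of $W_i$ for $i\in T$.

There is an edge $e_*$ ending in $T$ with $\theta_{e_*}\ne0$. If $T$ contains all nodes, this holds because $\theta\ne0$. Otherwise any edge entering $T$ from outside will do.

\emph{Step 3. Continuation to positive slopes.} Let the slopes in the rows outside $T$ vary freely, with $N$ invertible. Define vectors $u$ and $g$, both zero on $T$, by
\[
Nu=\Big(\sum_{e\in E_i}a_e\theta_e\Big)_{i\notin T},\qquad \theta'=\theta+\nabla u,\qquad Ng=\Big(\sum_{e\in E_i}a_e\theta_e'^{\,2}\Big)_{i\notin T}.
\]
These are rational in the free slopes, and $\theta'=\theta$ at the starting point. We still have $a_e\theta'_e=0$ on all edges ending in $T$, and $W$ is still supported in $T$. So $(a,\theta')$ is degenerate near the starting point. Also $(M_0g)_i=\sum_{e\in E_i}a_e\theta_e'^{\,2}$ at every node. Differentiating the identity $W^TM_0=0$, we find that with $\theta'$ held fixed
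\[
\frac{\partial K_a(\theta')}{\partial a_e}=W_{i_e}\big(\theta_e'^{\,2}-g_{i_e}+g_{j_e}\big).
\]
By \eqref{deg}, $\theta_{e_*}'^{\,2}+g_{j_{e_*}}=0$ near the starting point, and hence identically. When the free slopes are positive, Lemma \ref{positive} gives $g\ge0$, so $\theta'_{e_*}=0$. Thus the rational function $\theta'_{e_*}$ vanishes identically. At the starting point this contradicts $\theta_{e_*}\ne0$.
\end{proof}

\subsection{The full model with arbitrary delays}

We can now prove the main result.

\begin{theorem}\label{main}
Assume (A1) and (A2). For every $\delta>0$ there are $\epsilon_0,C_\delta>0$ such that the following hold for all $0<\epsilon<\epsilon_0$ and \emph{all} $\tau\in[0,\infty)^E$, with $\eta=\epsilon\tau$.
\begin{enumerate}
\item[i.] Let a phase-locked orbit of \eqref{full} have slopes $a$, with $\dist((a,\eta),\cC)\ge\delta$. The orbit is stable if $(a,\eta)\in\cS$ and unstable if $(a,\eta)\in\cU$.
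\item[ii.] Let a phase-locked solution $(\omega,\psi)$ of \eqref{phase} have slopes $a$, with $(a,\eta)\in\cS$ and $\dist((a,\eta),\cC)\ge\delta$. Then \eqref{full} has a stable phase-locked orbit whose data satisfy
\[
(1+|\eta|)\,|\tilde\omega-\omega|+|\tilde\psi-\psi|\le C_\delta\,\epsilon .
\]
The same is true with the roles of the two models exchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $\delta\le1$. Suppose that i fails for a sequence of orbits with $\epsilon_k\to0$, parameters $(a^k,\eta^k)$, and functions $\chi^k$ from Proposition \ref{floquet}. Pass to a subsequence for which $a^k\to a$, Lemma \ref{split} applies, and all the points $(a^k,\eta^k)$ lie in the same one of $\cS$ and $\cU$. Then $(\chi^k,\eta^k)$ tends to $(a,\xi)$. By connectedness, the open $\delta$-ball about $(a^k,\eta^k)$ in parameter space lies in the same set as its centre.

Suppose that the points lie in $\cU$, so that none of the orbits is unstable. Proposition \ref{necessary} gives (N0). Taking $v=\lambda v^k$ shows that $(a,\xi+v^k)\notin\cU$. But for large $k$ this point is in the $\delta$-ball, a contradiction.

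Suppose that the points lie in $\cS$. Let $B$ be the open cube of radius $\delta/2$ about $a$, and let $\Xi=\xi+[0,\delta/2]^E$. For $(a',\xi')\in B\times\Xi$ the pair $(\chi_{a'},\xi'+v^k)$ is stable for large $k$. Hence (H) holds, by Proposition \ref{necessary}. Propositions \ref{boundary} and \ref{curvature} give (N1)--(N3). By Proposition \ref{sufficient} the orbits are stable for large $k$, a contradiction. This proves i.

The last paragraph and \eqref{simple}, applied with $\chi^k=\chi_{a^k}$, also show that there is $\beta>0$ with $\Delta'(0)\ge\beta(1+|\eta|)$ at all points of $\cS$ which have $|a|\le A-1$ and lie at distance at least $\delta$ from $\cC$. Proposition \ref{exist} then provides the nearby solution in ii, in either direction. Its slopes are $a+O(\epsilon/\beta)$, so its parameters lie in $\cS$ at distance at least $\delta/2$ from $\cC$. If it is an orbit of the full model, it is stable by i.
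\end{proof}

The theorem would say little if $\cC$ became dense as the delays grow. This does not happen.

\begin{theorem}\label{thin}
Assume (A1). For each $A$, the Lebesgue measure of
\[
\big\{(a,\eta):\ |a|<A,\ \ \eta\in\eta^0+(0,1)^E,\ \ \dist((a,\eta),\cC)<\delta\big\}
\]
tends to zero as $\delta\to0$, uniformly in $\eta^0\in[0,\infty)^E$.
\end{theorem}

\begin{proof}
Otherwise the measure stays bounded below along some $\delta_k\to0$ and $\eta^0=\eta^k$. Apply Lemma \ref{split} to $\eta^k$. Let $\mathcal Z$ be the set of $(a,x)\in(-A,A)^E\times(0,1)^E$ such that (N0) fails at $(a,\xi+x)$. The vectors $y=e^{-v}$ with $v\in V_++\I V$ form a bounded semialgebraic set, given by $0<|y_e|\le1$ and $y^m=1$ for $m$ in a basis of $V^\perp\cap\Z^E$. Only $|\lambda|<R$ matters in (N0). So $\mathcal Z$ is the projection of a bounded semianalytic set. It is therefore subanalytic, and its boundary has measure zero \cite{BM}.

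Let $(a,x)\notin\partial\mathcal Z$, and suppose that $(a,\eta^k+x)$ is within $\delta_k$ of a point $(\tilde a^k,\tilde\eta^k)\in\cC$ for infinitely many $k$. The pairs $(\chi_{\tilde a^k},\tilde\eta^k)$ tend to $(a,\xi+x)$ and are not unstable. By Proposition \ref{necessary}, $(a,x)\notin\mathcal Z$. Hence (N0) holds in a neighbourhood of $(a,\xi+x)$, which gives (H). By Propositions \ref{sufficient}--\ref{curvature} the pairs are stable for large $k$, which is impossible for points of $\cC$.

Thus the indicator functions of the sets in question, translated by $\eta^k$, tend to zero almost everywhere. Dominated convergence gives a contradiction.
\end{proof}

\section{Application to rings and other networks}\label{sec:app}

\subsection{Positive slopes}

\begin{proposition}\label{pos}
For each $\delta>0$ there is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and all delays, every phase-locked orbit of \eqref{full} with all slopes at least $\delta$ is stable.
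\end{proposition}

\begin{proof}
By Lemma \ref{positive} and \eqref{L}, $(0,\infty)^E\times[0,\infty)^E\subset\cS$. Apply Theorem \ref{main}.
\end{proof}

Thus the sufficient conditions found for phase models in \cite{Erm,ES} hold for the full system, with arbitrary delays.

\subsection{Unidirectional rings}

Suppose that the network is a single directed cycle. Let $a_i$ and $\eta_i$ belong to the edge into node $i$. For nonzero slopes put $\Sigma=\sum_i(\eta_i+1/a_i)$.

\begin{proposition}\label{ring}
For each $\delta>0$ there is $\epsilon_0>0$ such that the following holds for $\epsilon<\epsilon_0$ and all delays. Let a phase-locked orbit of the ring have $(a,\eta)$ at distance at least $\delta$ from the sets $\{\prod_ia_i=0\}$ and $\{\Sigma=0\}$. The orbit is stable if all slopes are positive, or if exactly one is negative and $\Sigma<0$. In all other cases it is unstable.
\end{proposition}

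\begin{proof}
Assume $\prod_ia_i\ne0$ and $\Sigma\ne0$, and let $m$ be the number of negative slopes. Up to a constant factor, $\Delta$ is the case $s=1$ of
\[
g_s(\lambda)=\prod_i(1+\lambda/a_i)-s\,e^{-\lambda\sum_i\eta_i},\qquad 0\le s\le1 .
\]
The product has modulus greater than $1$ at every nonzero imaginary $\lambda$. So the only imaginary root is $\lambda=0$ at $s=1$, and for $s<1$ there are $m$ roots in the right half plane. Since $g_1'(0)=\Sigma$, the root which reaches $0$ is asymptotic to $-(1-s)/\Sigma$. Hence $\Delta$ has $m$ roots with positive real part if $\Sigma>0$, and $m-1$ if $\Sigma<0$. In particular $\cC$ lies in the two excluded sets, and Theorem \ref{main} applies.
\end{proof}

\begin{remark}
For $n=2$ with a common delay, $a_1a_2\Sigma=a_1+a_2+2\eta a_1a_2$, and the criterion becomes \eqref{ACcrit}.
\end{remark}

\subsection{Symmetric cluster solutions}

Consider $n\ge2$ identical oscillators with circulant coupling and a single delay,
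\begin{equation}\label{circ}
\frac{dX_i}{d\rho}=F(X_i(\rho))+\epsilon\sum_{m\in\Gamma}c_m\,G\big(X_i(\rho),X_{i+m}(\rho-\tau)\big),\qquad i\in\Z_n,
\end{equation}
where $\Gamma\subset\Z_n\setminus\{0\}$ generates $\Z_n$. A \emph{symmetric cluster solution} of type $q\in\Z_n$ is a phase-locked orbit with equal waveforms $U_i$ and $\psi_i=2\pi q(i-1)/n$. Let $H$ be the interaction function of $G$, and put
\[
a_m=c_mH'\Big(\frac{2\pi qm}{n}-\omega\eta-\tau\Big),\qquad \mu_l=\sum_{m\in\Gamma}a_me^{2\pi\I ml/n},\quad l\in\Z_n .
\]
Call $l$ \emph{neutral} if $e^{2\pi\I ml/n}$ is the same for all $m\in\Gamma$. Call the slopes \emph{generic} if $\re\mu_l\ne\mu_0$ for all $l\ne0$, and $|\mu_l|\ne\mu_0$ for all $l$ which are not neutral.

\begin{proposition}\label{cluster}
For small $\epsilon$, system \eqref{circ} has a symmetric cluster solution of each type for every $\tau\ge0$. Let $\mathcal K$ be a compact set of generic slopes and let $\delta>0$. There is $\epsilon_0>0$ such that, for $\epsilon<\epsilon_0$ and all $\tau\ge0$, each such solution with slopes in $\mathcal K$ satisfies the following.
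\begin{enumerate}
\item[i.] If $\re\mu_l>\mu_0$ for some $l$, it is unstable.
\item[ii.] If $|\mu_l|\le\mu_0$ for all $l$, it is stable.
\item[iii.] Otherwise it is stable if $\epsilon\tau\le\eta_c-\delta$ and unstable if $\epsilon\tau\ge\eta_c+\delta$, where, with $\arg\in(-\pi,\pi]$,
\[
\eta_c=\min_{l:\,|\mu_l|>\mu_0}\frac{|\arg\mu_l|-\arccos(\mu_0/|\mu_l|)}{\sqrt{|\mu_l|^2-\mu_0^2}} .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
For the given $\psi$, the lags modulo $2\pi$ are invariant under rotation of the network. By the uniqueness in the construction of $h^\epsilon$, all waveforms agree and all components of $h^\epsilon(\alpha)$ agree. So \eqref{lock} is one equation for $\omega$, with a bounded continuous right side, and it has a solution.

We have $\chi_a(\lambda,y\one)=\prod_l(\lambda+\mu_0-\mu_ly)$. In cases ii and iii, $\re\mu_l<\mu_0$ for $l\ne0$, and then $\sum_l\mu_l=0$ gives $\mu_0>0$. In these cases the factor $l=0$ of $\Delta$ has a simple root at $0$ and no other root in $\re\lambda\ge0$.

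Now let $l\ne0$. The equation $\lambda+\mu_0=\mu_le^{-\lambda\eta}$ never has the root $0$, and at $\eta=0$ its only root is $\mu_l-\mu_0$. A root $\I\nu\ne0$ is simple, requires $\nu^2=|\mu_l|^2-\mu_0^2$, and satisfies
\[
\re\Big(\frac{d\lambda}{d\eta}\Big)^{-1}=\frac1{\nu^2+\mu_0^2}>0 .
\]
This is the usual crossing computation \cite{CG}, and it shows that roots cross only to the right as $\eta$ grows. In case iii, comparing the arguments of the two sides shows that the first crossing occurs at $\eta_c$. Hence $(a,\eta\one)$ lies in $\cU$ in case i and in $\cS$ in case ii. In case iii it lies in $\cS$ for $\eta<\eta_c$ and in $\cU$ for $\eta>\eta_c$.

Suppose that the conclusion fails along a sequence with $\epsilon_k\to0$, $a^k\to a\in\mathcal K$ and $\eta^k\to\eta\in[0,\infty]$. Among generic slopes the case is locally constant and $\eta_c$ is continuous. If $\eta<\infty$, this contradicts Theorem \ref{main}, since $\cS$ and $\cU$ are open.

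If $\eta=\infty$, take $V=\R\one$, $v^k=\eta^k\one$ and $\xi=0$. In cases i and iii some $|\mu_l|$ exceeds $\mu_0$, so (N0) fails at $\lambda=|\mu_l|-\mu_0$. By Proposition \ref{necessary} the orbits are unstable for large $k$.

In case ii, a zero of $\chi_a(\lambda,y\one)$ with $\re\lambda\ge0$ and $|y|\le1$ must have $\lambda=0$ and $y=e^{-2\pi\I ml/n}$, with $l$ neutral and $m\in\Gamma$. Then $y\one$ is trivial, so (N0) and (N1) hold. Let $g=\prod_{l\ne0}(\mu_0-\mu_l)>0$. We have $L_a(\lambda,s\one)=g(\lambda+\mu_0s)$, and where this vanishes $Q_a(\lambda,s\one)=-g\mu_0s^2/2$. This gives (N2) and (N3), so the orbits are stable for large $k$ by Proposition \ref{sufficient}. In each case we have a contradiction.
\end{proof}

\begin{remark}
For $n=3$ and $(a_1,a_2)=(3,-1)$ we are in case iii, and the roots $\pm3\I$ cross at $\eta_c\approx0.29$. No such crossing is possible for two oscillators \cite{AC}. For $n=4$ and $(a_1,a_2,a_3)=(1,1,-0.1)$ we are in case ii. Thus a negative slope is compatible with stability at every common delay.
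\end{remark}

\section{Conclusions}\label{sec:conc}

We have compared a strongly connected network of weakly coupled oscillators with its explicitly delayed phase model. Outside a neighbourhood of the critical set, whose measure is uniformly small, the two models have corresponding stable phase-locked states. The coupling threshold does not depend on the delays. Thus, for this question, the condition $\epsilon\tau=O(1)$ under which the phase model was derived in \cite{Izh,AC} can be dropped.

The classification in \cite{AC} concerns the phase model of two oscillators. Proposition \ref{ring} shows that it holds for the full system and is the first case of a rule for all rings. Proposition \ref{cluster} answers the question on cluster solutions raised in \cite{AC}, for circulant coupling and generic slopes. As $\epsilon\tau\to0$ its criterion becomes $\re\mu_l<\mu_0$ for $l\ne0$, which is the stability condition for the small delay model of \cite{CW}.

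Conditions (N0)--(N3) play the role of the conditions on the asymptotic spectrum in \cite{SWLY}. In that work there is one delay, and degenerate spectra are excluded by assumption. Here there are many delays, and Propositions \ref{boundary} and \ref{curvature} show that degeneracies can occur only at the edge of the stable region.

Our results have some limitations. The threshold $\epsilon_0$ depends on the network, and it is obtained by compactness, so it is not explicit. The stability is local, and we do not estimate basins of attraction. We make no claim within distance $\delta$ of $\cC$, where higher order terms such as those in \cite{BRW} can matter. It would be interesting to find how fast $\delta$ may tend to zero with $\epsilon$.

\appendix
\section*{Appendix: Phase reduction}

Let $\mathcal X^k$ be the space of $2\pi$-periodic $C^k$ functions $y=(y_1,\dots,y_n)$. Define
\[
(\mathcal Ly)_i=y_i'-DF_i(\gamma_i)y_i,\qquad (\Pi y)_i=\langle Z_i,y_i\rangle\gamma_i' .
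\]
We identify elements of the range of the projection $\Pi$ with their $n$ coefficients. By (A2) and the Fredholm alternative, $\Pi\mathcal L=\mathcal L\Pi=0$, and $\mathcal L$ maps $\mathcal X^1\cap\ker\Pi$ isomorphically onto $\mathcal X^0\cap\ker\Pi$.

\begin{proof}[Proof of Proposition \ref{reduce}]
For $y\in\mathcal X^1\cap\ker\Pi$, $b\in\R^n$ and $U=\gamma+y$, put
\[
\mathcal F_i(y,b)=(1+b_i)U_i'-F_i(U_i),\qquad
\mathcal N_i(y,\alpha)=\sum_{e\in E_i}G_e\big(U_i,U_{j_e}(\cdot+\alpha_e)\big).
\]
A phase-locked orbit is a solution of $\mathcal F(y,b)=\epsilon\mathcal N(y,\alpha)$ with $b=\epsilon\omega\one$. The delays enter only through $\alpha$, which ranges over a compact torus. The equation itself shows that such a solution has $\|y\|_{C^1}=O(r_0+\epsilon)$.

The map $\mathcal F$ is smooth, $\mathcal F(0,0)=0$, and its derivative $(y,b)\mapsto\mathcal Ly+b\gamma'$ at the origin is an isomorphism onto $\mathcal X^0$. The map $\mathcal N$ is bounded and Lipschitz into $\mathcal X^0$ for $y$ in a bounded subset of $\mathcal X^1$. So $(y,b)\mapsto\mathcal F^{-1}(\epsilon\mathcal N(y,\alpha))$ is a contraction of a fixed small ball. Its fixed point $(y,b)(\alpha)$ has size $O(\epsilon)$ and Lipschitz constant $O(\epsilon)$ in $\alpha$. Set $h^\epsilon=b/\epsilon$. For small $r_0$, this gives \eqref{lock} and uniqueness.

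Now $\mathcal N(y(\alpha),\alpha)-\mathcal N(0,\alpha)$ has size and Lipschitz constant $O(\epsilon)$. This follows from the integral form of the mean value theorem, because $y(\alpha)$ and its translates by $\alpha_e$ have this property in $\mathcal X^0$. Also, the $b$-component of $\mathcal F^{-1}(f)$ is $\Pi f$ plus a remainder of size $O(\|f\|^2)$ with derivative $O(\|f\|)$. Since $\Pi\mathcal N(0,\alpha)=h^0(\alpha)$, the estimates on $h^\epsilon-h^0$ follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{floquet}]
As in \cite{SWLY}, we treat the exponentials of the delays as independent variables. Substituting $e^{\sigma\rho}y_i(\kappa\rho+\psi_i)$ in the variational equation gives $\mathcal T(\sigma,e^{-\sigma\tau})y=0$, where $\mathcal T(\sigma,z)=\mathcal L+\sigma+\epsilon\mathcal B(z)$ and
\[
(\mathcal B(z)y)_i=\omega y_i'-\frac{DF_i(U_i)-DF_i(\gamma_i)}{\epsilon}\,y_i-\sum_{e\in E_i}\big(D_1G_e\,y_i+z_eD_2G_e\,y_{j_e}(\cdot+\alpha_e)\big).
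\]
The derivatives of $G_e$ are taken along the orbit. By Proposition \ref{reduce}, $\mathcal B(z):\mathcal X^1\to\mathcal X^0$ is uniformly bounded for $|z|\le2$.

The algebraic multiplicity of the multiplier $e^{2\pi\sigma_0/\kappa}$ is the dimension of the space of solutions given by finite sums $e^{\sigma_0\rho}\sum_m\rho^my_i^m(\kappa\rho+\psi_i)/m!$ with $y^m$ periodic \cite[Chapter 8]{HVL}. Such a sum is the residue at $\sigma_0$ of $e^{\sigma\rho}Y_i(\sigma)(\kappa\rho+\psi_i)$, where $Y(\sigma)=\sum_my^m(\sigma-\sigma_0)^{-m-1}$. It solves the variational equation exactly when $\mathcal T(\sigma,e^{-\sigma\tau})Y(\sigma)$ is holomorphic at $\sigma_0$. The dimension of this space of principal parts is unchanged if the operator is multiplied on either side by invertible holomorphic factors. For a matrix function it equals the order of the zero of the determinant, by the local Smith form.

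The multipliers of modulus at least $1$ correspond to $\re\sigma\ge0$ and $-\kappa/2<\im\sigma\le\kappa/2$, and there $|z|\le1$. Taking the $L^2$ product of $\mathcal Ty=0$ with $y$ bounds $\re\sigma$ by a constant. Fix a small $\sigma_1>0$. By (A2), $\mathcal L+\sigma$ is invertible for $\re\sigma\ge0$, $\sigma\notin\I\Z$. By compactness, for small $\epsilon$ only $|\sigma|\le\sigma_1$ can occur.

For $|\sigma|\le\sigma_1$ and $|z|\le2$, split $\mathcal T$ into blocks using $\Pi$. The block on $\ker\Pi$ has a uniformly bounded inverse, and the off-diagonal blocks are $O(\epsilon)$. The Schur complement is therefore $\epsilon M^\epsilon(\sigma/\epsilon,z)$, where $M^\epsilon$ is a holomorphic $n\times n$ matrix and, uniformly,
\[
M^\epsilon(\lambda,z)=\lambda+\Pi\mathcal B(z)\Pi+O(\epsilon).
\]
The part of $\Pi\mathcal B(z)\Pi$ which does not involve $z$ is diagonal. By the definition of $H_e$, the edge $e$ contributes $-z_e(a_e+O(\epsilon))$ in position $(i_e,j_e)$. Time invariance gives $\mathcal T(0,\one)U'=0$, so $M^\epsilon(0,\one)$ annihilates $\Pi U'=\one+O(\epsilon)$. This determines the diagonal part up to $O(\epsilon)$, and we obtain $M^\epsilon=M_a+O(\epsilon)$. In particular $M^\epsilon$ is invertible for $R\le|\lambda|\le\sigma_1/\epsilon$ and $|z|\le1$.

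Put $\chi^\epsilon=\det M^\epsilon$. We have shown that $\lambda\mapsto e^{2\pi\epsilon\lambda/\kappa}$ maps the zeros of $\chi^\epsilon(\lambda,e^{-\lambda\eta})$ in $\cD$ bijectively onto the multipliers of modulus at least $1$, and preserves multiplicities. The function $\chi^\epsilon$ is real at real points and vanishes at $(0,\one)$. Finally, $\mathcal T(\sigma,ze^{\I\nabla u})=e^{-\I u}\mathcal T(\sigma,z)e^{\I u}$, and multiplication by $e^{\I u}$ commutes with $\Pi$. Hence $\chi^\epsilon$ is admissible.
\end{proof}

\end{document}
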